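# DEREGULATED ELECTRICITY MARKETS WITH THERMAL LOSSES AND ZERO PRICES: THE EXACT ORDER OF CALMNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order conditions for electricity markets with thermal losses and production bounds have been derived under calmness of a perturbed KKT system. We determine how badly this condition can fail in networks whose lines are all lossy. At a KKT point with $k\ge1$ zero nodal prices, the system in which one producer's bid may vary is always Hölder calm of order $1/(2^{k+1}-2)$. With all bids fixed, the order is $1/(2^k-1)$. Both orders are best possible for every $k$, already at a variational equilibrium on a path, with strictly convex bids and under the Slater condition. These examples use lines loaded up to the flow at which the delivered energy peaks. Without such lines, both systems are calm of order $1/3$ in networks of any size, and this order is again best possible.

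**Keywords.** Deregulated electricity market, thermal losses, mathematical program with complementarity constraints, Hölder calmness, error bound.

**Mathematics Subject Classification.** 91B26, 90C31, 49J53.

## 1. Introduction

In a deregulated electricity market, producers submit bids and an Independent System Operator (ISO) selects the cheapest dispatch. Models with quadratic transmission losses were studied in [3, 5, 8]. Aussel, Červinka and Marechal [2] considered such a model with production bounds and payment at nodal prices. They replaced the ISO problem by its KKT system, so that each producer solves a mathematical program with complementarity constraints (MPCC). Their M-stationarity conditions ([2], Thm. 3.2) require calmness of a multifunction $\Psi_i$, which describes the perturbed KKT system when the bid of producer $i$ may vary.

This hypothesis has been verified in regular situations. Without losses it follows from polyhedrality [14] if only linear coefficients are bid, and it was established for positive bids in [8]. With losses, it holds under linear independence of the active constraints together with the strong second order sufficient condition ([2], Prop. 3.3), or under a generalized Mangasarian–Fromovitz condition. For general lower level problems, calmness of the KKT reformulation is a delicate matter once linear independence is dropped [1].

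We ask how far these sufficient conditions can be relaxed, and what remains when calmness fails. The obstruction turns out to be zero nodal prices, which arise, *e.g.*, when a subsidized producer submits a nonpositive marginal bid. Call a line *saturated* if it carries the flow at which the delivered energy is maximal. For networks in which every line is lossy, we obtain the following worst-case orders of Hölder calmness.

| | All bids fixed | One bid may vary ($\Psi_i$) |
|---|---|---|
| $k\ge1$ zero prices | $1/(2^k-1)$ | $1/(2^{k+1}-2)$ |
| No saturated line, any $k$ | $1/3$ | $1/3$ |

Each entry is guaranteed without any constraint qualification, and each is attained at a variational equilibrium of a market satisfying the Slater condition. Thus a single zero price can destroy the calmness assumed in [2], and letting one bid vary halves the worst-case order in the first row. If the bounds on the flows exclude saturation, the order $1/3$ holds however large the network is.

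Some positive order always exists by the Łojasiewicz inequality [11], and it yields exact penalties [12]. The explicit orders known for general polynomial systems [10] are exponentially small in the total number of variables and constraints. Lipschitz and Hölder estimates under second order conditions are given in [6, 7]. For convex quadratic inequalities, Wang and Pang [15] obtained the order $2^{-d}$, where $d$ is the degree of singularity. Lemma 3.2 below is a network version of their argument, and repeated squaring is the classical way to attain such orders. The system defining $\Psi_i$ is not convex, however, and the main work is to control the prices. We do so by comparing level sets of prices, in the spirit of the theory of M-functions [13]. Our first example also exploits nonuniqueness of multipliers, whose effect on MPCC reformulations was pointed out in [4].

Section 2 introduces the model and its perturbations. Section 3 proves the estimates, and Section 4 shows that they cannot be improved. The Appendix verifies that the examples are equilibria.

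We write $N_I(x)$ for the normal cone to an interval $I$ at $x$. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. For sequences, $x\ll y$ means $x/y\to0$. A multifunction $\Psi$ is *calm of order* $\gamma\in(0,1]$ at $(0,y^*)$ if
$$\operatorname{dist}(y,\Psi(0))\lesssim\|p\|^\gamma$$
for all $p$ near $0$ and all $y\in\Psi(p)$ near $y^*$. Order $1$ is ordinary calmness.

## 2. The electricity market model and its perturbations

### 2.1. Model and notation

Let $\mathcal N$ be the set of $N$ nodes, each with one producer and a demand $D_j$. The output of producer $j$ is $q_j\in I_j=[0,\overline Q_j]$. A line $e=uv$ joins two distinct nodes and carries a flow $t_e\in J_e=[\underline T_e,\overline T_e]$. Throughout, we assume that
$$L_e>0,\qquad 0<\overline Q_j<\infty,\qquad -1/L_e\le\underline T_e\le0\le\overline T_e\le1/L_e,\qquad \underline T_e<\overline T_e. \tag{2.1}$$
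The comparison with $1/L_e$ is the normalization (2.5) of [2]. The loss $L_et_e^2$ is shared equally, so the line contributes
$$g_{ue}(t_e)=-t_e-\tfrac12L_et_e^2,\qquad g_{ve}(t_e)=t_e-\tfrac12L_et_e^2$$
to its two ends. By (2.1), $g_{je}$ is increasing in the flow directed towards $j$. The orientation of a line may be reversed whenever convenient. The line is *saturated* if $L_e|t_e|=1$.

Put $Z_j(q,t)=q_j+\sum_{e\ni j}g_{je}(t_e)-D_j$. Given bids $(a,b)$ with $b\ge0$, the ISO solves
$$ISO(a,b)\qquad \min\ \sum_j(a_jq_j+b_jq_j^2)\quad\text{s.t.}\quad q_j\in I_j,\ \ t_e\in J_e,\ \ Z(q,t)\ge0 .$$
The *Slater condition* holds if some point satisfies all these inequalities strictly. Write the constraints as $H(q,t)\le0$, where $H=(-q,\ q-\overline Q,\ -Z,\ \underline T-t,\ t-\overline T)$, with multipliers $\xi=(\mu,\bar\mu,\lambda,\beta,\bar\beta)$. The number $\lambda_j$ is the price at node $j$.

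Producer $i$ has a cost $C_i(q_i)=A_iq_i+B_iq_i^2$ with $B_i\ge0$, and a box $\mathcal A_i\times\mathcal B_i$ of admissible bids. As in ([2], (3.1)), its problem $MPCC_i$ is to minimize $f_i=C_i(q_i)-\lambda_iq_i$ over $(a_i,b_i)\in\mathcal A_i\times\mathcal B_i$ and over the KKT points $(q,t,\xi)$ of $ISO(a,b)$. A *variational equilibrium* is a point that solves all these problems simultaneously.

### 2.2. The perturbed KKT system

For $p=(p',p'')$, consider the system
$$\nabla_{(q,t)}\Big(\sum_j(a_jq_j+b_jq_j^2)+\xi^\top H(q,t)\Big)=p',\qquad 0\le\xi\perp-H(q,t)-p''\ge0. \tag{2.2}$$
Fix bids $(a^*,b^*)$ with $b^*\ge0$. Let $\Phi(p)$ be the set of solutions $(q,t,\xi)$ of (2.2) for these bids. Let $\Psi_i(p)$ be the set of solutions $(a_i,b_i,q,t,\xi)$ when only the other producers' bids are fixed. This is the multifunction of ([2], Thm. 3.2).

It is convenient to merge the multipliers of opposite bounds.

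**Definition 2.1.** A *state* is a vector $w=(q,t,\lambda,m,\eta,\sigma)$ such that
$$q_j\in I_j,\quad m_j\in N_{I_j}(q_j),\quad t_e\in J_e,\quad\eta_e\in N_{J_e}(t_e),\quad0\le\lambda\perp\sigma\ge0 .$$
Its *residual* $r(w)$, for given bids, is the Euclidean norm of the vector with components
$$\begin{aligned}P_j&=a_j+2b_jq_j-\lambda_j+m_j,\\ P_e&=\lambda_u(1+L_et_e)-\lambda_v(1-L_et_e)+\eta_e\qquad(e=uv),\\ R_j&=Z_j(q,t)-\sigma_j .\end{aligned}$$
The state is *exact* if $r(w)=0$.

Splitting $m$ and $\eta$ into positive and negative parts turns a state into a solution of (2.2) with $\|p\|=r(w)$. Conversely, for small $p$, a solution of (2.2) cannot have positive multipliers on both bounds of one variable. Put $m=\bar\mu-\mu$, $\eta=\bar\beta-\beta$, and let $\sigma$ be the slack in the perturbed demand constraints. Then move each $q_j$ and $t_e$ to its bound if that bound is violated or has a positive multiplier. Locally, this is a change of size $O(\|p\|)$ and produces a state with residual $O(\|p\|)$. Hence calmness of order $\gamma$ is equivalent to the local estimate that the distance to the exact states is $O(r^\gamma)$.

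We fix an exact state $w^*$ for $(a^*,b^*)$. If a state $w$ is close to $w^*$, then
$$m_j\ne0\ \text{or}\ m_j^*\ne0\ \Rightarrow\ q_j=q_j^*,\qquad \eta_e\ne0\ \Rightarrow\ t_e=t_e^*,\qquad\lambda_j\sigma_j^*=\lambda_j^*\sigma_j=0. \tag{2.3}$$

**Lemma 2.2.** *Let $w$ be a state and $\tilde w$ an exact state, for the same bids. Then*
$$2\sum_jb_j(q_j-\tilde q_j)^2+\frac12\sum_{e=uv}L_e(\lambda_u+\lambda_v+\tilde\lambda_u+\tilde\lambda_v)(t_e-\tilde t_e)^2\le r(w)\|w-\tilde w\|. \tag{2.4}$$

*Proof.* Let $\Delta$ denote the difference between $w$ and $\tilde w$. Expanding $\sum P_j\Delta q_j+\sum P_e\Delta t_e+\sum R_j\Delta\lambda_j$ gives the left-hand side of (2.4) plus
$$\langle\Delta m,\Delta q\rangle+\langle\Delta\eta,\Delta t\rangle-\langle\Delta\lambda,\Delta\sigma\rangle .$$
These three terms are nonnegative by monotonicity of normal cones and complementarity. □

## 3. Hölder calmness of the perturbed KKT system

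Let $\mathcal N_0=\{j:\lambda_j^*=0\}$ and $k=|\mathcal N_0|$. Let $\ell$ be the number of lines saturated at $w^*$, and put $\kappa=\min\{k,\ell+2\}$.

**Theorem 3.1.** *Assume (2.1) and $b^*\ge0$. At any KKT point of $ISO(a^*,b^*)$, and for every producer $i$, the following hold.*

(i) *If $k=0$, then $\Phi$ and $\Psi_i$ are calm.*

(ii) *If $k\ge1$, then $\Phi$ is calm of order $1/(2^\kappa-1)$ and $\Psi_i$ is calm of order $1/(2^{\kappa+1}-2)$.*

(iii) *If $\ell=0$, then $\Phi$ and $\Psi_i$ are calm of order $1/3$.*

*In the estimates for $\Psi_i$, the point of $\Psi_i(0)$ can be chosen without changing $b_i$.*

In Sections 3.1 and 3.2 the intervals $I_j$ may be single points, the demands may have any sign, and the network may be disconnected. This lets us *freeze* a variable at a reference value, which is its value in $w^*$ unless stated otherwise. A frozen output gets a one-point interval. A frozen line is deleted and its contributions are absorbed in the demands.

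### 3.1. The case of fixed bids

**Lemma 3.2.** *Consider a network with $n$ nodes and a feasible point $(q^\circ,t^\circ)$ at which $\ell$ lines are saturated. Put $h=\min\{n-1,\ell+1\}$. If $(q,t)$ satisfies the bounds and $Z_j(q,t)\ge-\vartheta$ for all $j$, where $\vartheta\in[0,1]$, then its distance to the feasible set is $O(\vartheta^{2^{-h}})$.*

*Proof.* We use induction on $n$. If some point within the bounds has $Z>0$, moving towards it by a fraction $O(\vartheta)$ restores feasibility, by concavity.

Otherwise, the minimax theorem gives a nonzero $y\ge0$ with $\sum y_jZ_j\le0$ within the bounds. This function is a sum of concave functions of single variables, and it vanishes at $(q^\circ,t^\circ)$. So each summand is maximal at $(q^\circ,t^\circ)$ and is within $O(\vartheta)$ of its maximum at $(q,t)$. With $S=\{j:y_j>0\}$, we obtain:

- $|q_j-q_j^\circ|\lesssim\vartheta$ for $j\in S$;
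- $|t_e-t_e^\circ|\lesssim\vartheta^{1/2}$ for lines meeting $S$, by strong concavity;
- $|t_e-t_e^\circ|\lesssim\vartheta$ for unsaturated lines with exactly one end $j$ in $S$, because $g_{je}'(t_e^\circ)\ne0$.

This settles the case $n=1$, where there are no lines. If $n\ge2$, then $h\ge1$, so the case $S=\mathcal N$ is settled too.

In the remaining case, freeze the listed variables at $(q^\circ,t^\circ)$ and apply the induction hypothesis to $\mathcal N\setminus S$. If no saturated line joins $S$ to its complement, the new violation is $O(\vartheta)$ and $h$ does not increase. Otherwise the new violation is $O(\vartheta^{1/2})$ and $h$ decreases by at least one. □

Call a node $j\in\mathcal N_0$ *free* if $a_j^*=b_j^*=0$. At a nonfree node of $\mathcal N_0$, either $b_j^*>0$, or $m_j^*=-a_j^*\ne0$. In the latter case $q_j=q_j^*$ near $w^*$, by (2.3).

**Proposition 3.3.** *If $k\ge1$, then every state $w$ near $w^*$ lies within $O(r(w)^{1/(2^\kappa-1)})$ of an exact state, all bids being fixed at $(a^*,b^*)$.*

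*Proof.* Let $\tilde w$ be a nearest exact state, $d=\|w-\tilde w\|$ and $r=r(w)$. We may assume $r\le d$. Put $G=(rd)^{1/2}\ge r$.

Applying (2.4) to $\tilde w$ and $w^*$ shows that $\tilde q_j=q_j^*$ if $b_j^*>0$, and that $\tilde t_e=t_e^*$ if $e$ has an end outside $\mathcal N_0$. Applying it to $w$ and $\tilde w$ shows that these coordinates of $w$ are within $O(G)$ of those of $w^*$. The same holds for $q_j$ with $j\notin\mathcal N_0$, since $\sigma_j=\sigma_j^*=0$ and $|R_j|\le r$.

Freeze all variables except the free outputs and the flows inside $\mathcal N_0$. Lemma 3.2, with $h\le\kappa-1$, gives a feasible point $(\hat q,\hat t)$ within $O(G^{2^{1-\kappa}})$ of $(q,t)$. It has the same cost as $(q^*,t^*)$, so it solves the ISO problem.

The multipliers $(\lambda,m,\eta)$ associated with $(q^*,t^*)$ form a nonempty polyhedron. By (2.3), those of $w$ satisfy its sign and complementarity conditions. They violate its equations by at most a constant times
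$$G+\max_{e=uv\subset\mathcal N_0}(\lambda_u+\lambda_v)|t_e-t_e^*| .$$
The second term occurs only if $\kappa\ge2$, and it is $O(r^{1/2})$ by (2.4) applied to $w$ and $w^*$. By Hoffman's lemma [9], the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. We therefore find multipliers at a distance of this order.

In a convex program the multipliers are the same for all solutions. Combining those just found with $(\hat q,\hat t)$ gives an exact state. Hence
$$d\lesssim(rd)^{2^{-\kappa}}+r^{1/2},$$
where the last term is absent if $\kappa=1$. The claim follows. □

### 3.2. Correction of positive prices

We now work with sequences and suppress their index. Passing to subsequences, we assume that the ratios being compared have limits in $[0,\infty]$ and that the signs of all multipliers are constant. The next lemma allows prices to tend to zero, provided they do so slowly enough.

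**Lemma 3.4.** *Let $w\to w^*$ be states with positive prices, for bids $(a,b)\to(a^*,b^*)$ with $b\ge0$. Let $0<\varepsilon\to0$, suppose $|P_j|,|P_e|\lesssim\varepsilon$, and put $\lambda_{\min}=\min_j\lambda_j$. Assume one of the following:*

(A) *$\lambda_{\min}\gg\varepsilon^{1/2}$, and $\lambda_j|R_j|\lesssim\varepsilon$ for all $j$;*

(B) *$\lambda_{\min}\gg\varepsilon^{2/3}$, no line is saturated at $w^*$, and $\lambda_j\asymp\lambda_{\min}$ and $|R_j|\lesssim\varepsilon$ for all $j$.*

*Then, along a subsequence, there are exact states $\hat w$ for the bids $(a,b)$ with $\|\hat w-w\|\lesssim\varepsilon/\lambda_{\min}$ and $\hat\lambda_j/\lambda_j\to1$.*

*Proof.* Here $\sigma=\sigma^*=0$, so $R_j=Z_j(q,t)$ and $Z(q^*,t^*)=0$. Replacing $\lambda_j$ by $\lambda_j+P_j$ preserves the hypotheses. We may thus assume that $q_j$ maximizes $(\lambda_j-a_j)q-b_jq^2$ on $I_j$.

For $e=uv$, put
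$$\Pi_e(\lambda,\cdot)=\lambda_ug_{ue}+\lambda_vg_{ve},\qquad\tau_e(\lambda)=\frac{\lambda_v-\lambda_u}{L_e(\lambda_u+\lambda_v)} .$$
The maximizer $T_e(\lambda)$ of $\Pi_e(\lambda,\cdot)$ on $J_e$ is the projection of $\tau_e(\lambda)$ onto $J_e$. The flow $t_e$ is the projection of $\tau_e(\lambda)+P_e/(L_e(\lambda_u+\lambda_v))$. Hence $t'=T(\lambda)$ satisfies
$$|t_e'-t_e|\lesssim\frac{\varepsilon}{\lambda_u+\lambda_v},\qquad\lambda_j|Z_j(q,t')|\lesssim\varepsilon. \tag{3.1}$$

*Step 1: restricting the prices.* Put $E=\varepsilon$ in case (A), and $E=\varepsilon\lambda_{\min}+\varepsilon^2/\lambda_{\min}$ in case (B). Let $U_j=KE/\lambda_j^2$, where $K$ is a large constant. In both cases $E\lesssim\varepsilon$ and $U_j\to0$. The implied constants below do not depend on $K$, once the index of the sequence is large enough.

Consider the Lagrangian $\sum_j(a_jq_j+b_jq_j^2-\hat\lambda_jZ_j(q,t))$, with $(q,t)$ within its bounds and with
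$$x_j:=\hat\lambda_j/\lambda_j-1\in[-U_j,U_j].$$
By convexity and compactness it has a saddle point $(\hat q,\hat t,\hat\lambda)$. Then $\hat t=T(\hat\lambda)$, and $\hat q_j$ maximizes $(\hat\lambda_j-a_j)q-b_jq^2$ on $I_j$. Writing $\hat Z=Z(\hat q,\hat t)$, we also have
$$\hat Z_j<0\Rightarrow x_j=U_j,\qquad\hat Z_j>0\Rightarrow x_j=-U_j. \tag{3.2}$$
We shall prove that $\hat Z=0$.

*Step 2: the dispatch moves little.* Let $\varsigma=\pm1$, $\theta>0$ and $S=\{j:\varsigma x_j\ge\theta\}$. Put $\pi=\hat\lambda$ if $\varsigma=1$, and $\pi=\lambda$ otherwise. Let $\partial S$ be the set of lines with exactly one end in $S$, and denote that end by $j$. Then
$$\begin{aligned}\varsigma\sum_{j\in S}\pi_j\big(\hat Z_j-Z_j(q,t')\big)={}&\sum_{j\in S}\varsigma\pi_j(\hat q_j-q_j)+\sum_{e\in\partial S}\varsigma\pi_j\big(g_{je}(\hat t_e)-g_{je}(t_e')\big)\\&+\sum_{e\subset S}\varsigma\big(\Pi_e(\pi,\hat t_e)-\Pi_e(\pi,t_e')\big).\end{aligned} \tag{3.3}$$
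The left-hand side is at most $O(\varepsilon)$, by (3.1) and (3.2). Every term on the right is nonnegative. Indeed, output is nondecreasing in the price, the flow towards a node is nondecreasing in its relative price, and $T_e(\pi)$ maximizes $\Pi_e(\pi,\cdot)$. So every term is $O(\varepsilon)$.

If $x_u=x_v$, then $\hat t_e=t_e'$. Otherwise $e\in\partial S$ for one of these sets $S$. Any flow strictly between $t_e'$ and $\hat t_e$ equals $\tau_e$ at some price vector between $\lambda$ and $\hat\lambda$. At such a flow, both $\lambda_u|g_{ue}'|$ and $\lambda_v|g_{ve}'|$ equal $(1+o(1))\,2\lambda_u\lambda_v/(\lambda_u+\lambda_v)$. The bound obtained at one end of $e$ therefore holds at both ends, and
$$\lambda_j|g_{je}(\hat t_e)-g_{je}(t_e')|\lesssim\varepsilon,\qquad|\hat t_e-t_e'|\lesssim\frac{\varepsilon}{\min\{\lambda_u,\lambda_v\}},\qquad\lambda_j|\hat q_j-q_j|\lesssim\varepsilon. \tag{3.4}$$
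The last bound follows from (3.3) if $x_j\ne0$. If $x_j=0$, it follows from $\hat Z_j=0$, (3.1) and the first bound. In particular, $(\hat q,\hat t)\to(q^*,t^*)$.

*Step 3: a gap in the price changes.* Suppose that $\hat Z_{j_0}\ne0$ along a subsequence. Put $\rho=\lambda_{j_0}$ and $\varsigma=\operatorname{sign}x_{j_0}$, so that $\varsigma x_{j_0}=KE/\rho^2$. The interval $(0,KE/\rho^2)$ contains an open subinterval $(\theta,\theta+\zeta)$ of length $\zeta=KE/(N\rho^2)$ that contains no $\varsigma x_j$. Let
$$S=\{j:\ \lambda_j\asymp\rho,\ \ \varsigma x_j\ge\theta+\zeta\}.$$
Then $j_0\in S$, and we may assume that $S$ is constant along the sequence.

Call a line of $\partial S$ *low* if the price at its outer end is $\ll\rho$, and *ordinary* otherwise. Low lines occur only in case (A). If an ordinary line joins $j\in S$ to $j'$, then $\varsigma(x_j-x_{j'})\ge\zeta/2$. This follows from the gap if $\lambda_{j'}\asymp\rho$, and from $U_{j'}\ll\zeta$ if $\lambda_{j'}\gg\rho$.

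Let $t^\circ=t'$ in case (A) and $t^\circ=t$ in case (B). Thus $t_e^\circ$ is the projection of a number $\tau_e^\circ$, equal to $\tau_e(\lambda)$ in case (A) and to $\tau_e(\lambda)+O(\varepsilon/\rho)$ in case (B). The derivative of $\tau_e$ with respect to $\log(\lambda_v/\lambda_u)$ is
$$\frac{2\lambda_u\lambda_v}{L_e(\lambda_u+\lambda_v)^2}.$$
It is $\gtrsim\rho$ on ordinary lines. In case (B) it is $\gtrsim1$, and $\zeta\gtrsim K\varepsilon/\rho$. For large $K$, every ordinary line therefore satisfies
$$|\tau_e(\hat\lambda)-\tau_e^\circ|\gtrsim KE/\rho,\qquad\varsigma\big(g_{je}(\hat t_e)-g_{je}(t_e^\circ)\big)\ge0. \tag{3.5}$$

On the other hand, for $j\in S$ and ordinary $e$,
$$|\hat q_j-q_j|\lesssim E/\rho,\qquad|\hat t_e-t_e^\circ|\lesssim E/\rho. \tag{3.6}$$
In case (A) this is (3.4). In case (B), use (3.3) with $t$ in place of $t'$. Its left-hand side is at most $O(\varepsilon\rho)$, and the first two sums on the right have nonnegative terms. The terms of the third sum are nonnegative if $\varsigma=1$. If $\varsigma=-1$, they are at least $-O(\varepsilon^2/\rho)$, because concavity gives
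$$\Pi_e(\lambda,t_e')-\Pi_e(\lambda,t_e)\le(\eta_e-P_e)(t_e'-t_e)\le|P_e||t_e'-t_e| .$$
Since no line is saturated, $|g_{je}'|$ is bounded away from zero near $t_e^*$, and (3.6) follows.

For large $K$, (3.5) and (3.6) force one of $t_e^\circ$, $\hat t_e$ to be an endpoint of $J_e$. Both converge to $t_e^*$, so $t_e^*\in\{t_e^\circ,\hat t_e\}$. Similarly, for $j\in S$, the normal $\hat m_j=\hat\lambda_j-a_j-2b_j\hat q_j$ satisfies
$$|\hat m_j-m_j|\ge\zeta\lambda_j-O(E/\rho)>0 .$$
So one of $q_j,\hat q_j$ is an endpoint of $I_j$, and $q_j^*\in\{q_j,\hat q_j\}$. Consequently, for $j\in S$ and ordinary $e$,
$$\varsigma(\hat q_j-q_j^*)\ge0,\qquad\varsigma\big(g_{je}(\hat t_e)-g_{je}(t_e^*)\big)\ge0,\qquad|q_j-q_j^*|+|t_e^\circ-t_e^*|\lesssim E/\rho. \tag{3.7}$$

*Step 4: the contradiction.* For $j\in S$, let $\omega_j=\lim\lambda_j/\rho>0$. By homogeneity and continuity, $t_e^*=T_e(\omega)$ on the lines inside $S$.

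Orient each low line $e=uj$ towards $S$. Then $L_e\tau_e(\lambda)$ and $L_e\tau_e(\hat\lambda)$ tend to $1$, so $t_e^*=\overline T_e$. If $e$ is not saturated at $w^*$, then $t_e'=\hat t_e=t_e^*$. If it is saturated, then $t_e'=\tau_e(\lambda)$ and
$$g_{je}(t_e^*)-g_{je}(t_e')=\frac{2\lambda_u^2}{L_e(\lambda_u+\lambda_j)^2}\gg\frac{\varepsilon}{\rho^2}\gtrsim\frac\varepsilon\rho .$$
This second possibility cannot occur. Indeed, expand $\sum_{j\in S}\omega_j(Z_j(q^*,t^*)-Z_j(q,t'))$ as in (3.3). The sum is $O(\varepsilon/\rho)$ by (3.1). Outputs and ordinary lines contribute $O(\varepsilon/\rho)$ by (3.7), and all other lines contribute nonnegative amounts. Hence $\hat t_e=t_e^*$ on every low line.

Finally, put $\pi=\hat\lambda$ if $\varsigma=1$, and $\pi=\omega$ if $\varsigma=-1$. Expanding once more and using (3.7), we get
$$\varsigma\sum_{j\in S}\pi_j\hat Z_j=\varsigma\sum_{j\in S}\pi_j\big(\hat Z_j-Z_j(q^*,t^*)\big)\ge0 .$$
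But (3.2) gives $\varsigma\hat Z_j\le0$ on $S$, with strict inequality at $j_0$. This is a contradiction.

Thus $\hat Z=0$ for all large indices, and the saddle point defines an exact state. The distance estimate follows from (3.1), (3.4) and $|\hat\lambda_j-\lambda_j|\le KE/\lambda_j$. The components $\hat m$ and $\hat\eta$ are determined by the equations and obey the same estimate. □

### 3.3. Proof of Theorem 3.1

For $\Phi$, use Lemma 3.4(A) if $k=0$ and Proposition 3.3 if $k\ge1$. If $\ell=0$, then $\kappa\le2$, which gives (iii) for $\Phi$.

Consider $\Psi_i$, and let $\gamma$ be the asserted order. Take states $w\to w^*$ and bids $(a_i,b_i)\to(a_i^*,b_i^*)$, with residuals $\varepsilon>0$. Arguing by contradiction, it suffices to find, along a subsequence, states $\hat w$ within $O(\varepsilon^\gamma)$ of $w$ at which all residual components except $P_i$ vanish. Indeed, we can then keep $b_i$ and put
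$$\hat a_i=\hat\lambda_i-\hat m_i-2b_i\hat q_i=a_i+O(\varepsilon^\gamma).$$
In constructing $\hat w$, we may therefore change the bid of producer $i$. If $b_i<0$, we replace it by $(a_i+2b_iq_i,0)$, which has the same limit and the same residual. Part (i) now follows from Lemma 3.4(A).

We need three observations.

*Removing the bid.* Suppose $\lambda_i^*=0$. Give producer $i$ the bid $(0,0)$, freeze $q_i$ if $m_i\ne0$, and set $m_i=0$ in both $w$ and $w^*$. In the modified market $w^*$ is exact, and at $w$ only $P_i$ changes, becoming $-\lambda_i$. An exact state of the modified market yields a state $\hat w$ of the required kind. If $q_i$ was frozen, we simply restore the original $m_i$.

*Lines between different price levels.* Let $e=uv$, with $\lambda_u\ll\lambda_v$ and $\varepsilon\ll\lambda_v$. Dividing $P_e$ by $\lambda_v$ gives $1-L_et_e=\eta_e/\lambda_v+o(1)$. This excludes $\eta_e<0$, since then $t_e=\underline T_e\le0$. If $\eta_e>0$, then $t_e=t_e^*=\overline T_e$. If $\eta_e=0$, then $L_et_e\to1$. With $s_e=L_e(t_e^*-t_e)$, we conclude that
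$$t_e^*=\overline T_e,\qquad s_e=0\ \text{ unless $e$ is saturated at } w^*,\qquad0\le\lambda_vs_e\lesssim\lambda_u+\varepsilon. \tag{3.8}$$

*Outputs at zero prices.* Let $j\in\mathcal N_0$ have its reference bid. Then $\lambda_j+P_j=2b_j(q_j-q_j^*)+m_j-m_j^*$, and monotonicity gives
$$(\lambda_j+P_j)(q_j-q_j^*)\ge2b_j(q_j-q_j^*)^2. \tag{3.9}$$
In particular, $|q_j-q_j^*|\lesssim\lambda_j+|P_j|$ if $j$ is not free.

**Proof of (ii) when $\lambda_i\lesssim\varepsilon^{1/2}$.** Remove the bid of producer $i$. The residual becomes $O(\varepsilon^{1/2})$, and Proposition 3.3 gives the order $1/(2(2^\kappa-1))$, as claimed.

**Proof of (ii) when $\lambda_i\gg\varepsilon^{1/2}$.** Let $Y=\{j:\lambda_j\lesssim\varepsilon^{1/2}\}$, a subset of $\mathcal N_0\setminus\{i\}$. Orient the lines $e=uv$ of $\partial Y$ away from $Y$. Since $\lambda_j\sigma_j=0$ and $Z(q^*,t^*)\ge0$,
$$\sum_{j\in Y}\lambda_j\big(Z_j(q,t)-Z_j(q^*,t^*)\big)\le\sum_{j\in Y}\lambda_jR_j\lesssim\varepsilon .$$
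In the expansion of the left-hand side, each output contributes at least $-O(\varepsilon)$, by (3.9). Each line inside $Y$ contributes at least $(\eta_e-P_e)(t_e-t_e^*)\ge-O(\varepsilon)$, by concavity. Each line of $\partial Y$ contributes at least $\lambda_us_e/L_e$. Hence $\lambda_us_e\lesssim\varepsilon$, and (3.8) yields
$$\lambda_vs_e^2\lesssim\varepsilon. \tag{3.10}$$

Freeze the lines of $\partial Y$. This changes $Z_v$ by $s_e^2/(2L_e)$ for each such line. By (3.10), Lemma 3.4(A) applies to $\mathcal N\setminus Y$, and it gives an exact state there within $O(\varepsilon^{1/2})$.

If $Y\ne\emptyset$, freeze also its nonfree outputs, which moves them by $O(\varepsilon^{1/2})$, and apply Lemma 3.2 to $Y$. There are two cases.

- Suppose no saturated line of $\partial Y$ ends in $\mathcal N_0\setminus Y$. Then every $s_e$ is $O(\varepsilon^{1/2})$, and $h\le\kappa-1$.
- Otherwise every $s_e$ is $O(\varepsilon^{1/4})$. In this case $Y$ has at most $k-1$ nodes and contains at most $\ell-1$ saturated lines, so $h\le\kappa-2$.

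In both cases we find a feasible dispatch on $Y$ within $O(\varepsilon^{2^{-\kappa}})$.

On $Y$, set $\hat\lambda_j=0$, $\hat m_j=m_j^*$ and $\hat\sigma_j=Z_j(\hat q,\hat t)$, with $\hat\eta_e=0$ on the lines inside $Y$. On $\partial Y$, set $\hat\eta_e=\hat\lambda_v(1-L_e\overline T_e)\ge0$. The two parts together form an exact state. Its distance from $w$ is $O(\varepsilon^{2^{-\kappa}})$, which suffices because $2^\kappa\le2^{\kappa+1}-2$.

**Proof of (iii).** Now let $Y=\{j:\lambda_j\lesssim\varepsilon^{2/3}\}$, and remove the bid of producer $i$ if $i\in Y$. Divide the other nodes into classes with prices of the same order. By (3.8), every line between two of these parts, oriented towards the higher price, satisfies $t_e=t_e^*=\overline T_e<1/L_e$. Freezing these lines changes nothing.

Lemma 3.4(B) corrects each class within $O(\varepsilon^{1/3})$. On $Y$, the nonfree outputs are within $O(\varepsilon^{2/3})$ of their reference values, by (3.9). Lemma 3.2 with $h\le1$ then gives a feasible dispatch within $O(\varepsilon^{1/3})$, which we complete with zero prices as before. On each line between parts we still have $\hat\lambda_u\ll\hat\lambda_v$, so
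$$\hat\eta_e=\hat\lambda_v(1-L_e\overline T_e)-\hat\lambda_u(1+L_e\overline T_e)>0 .$$
The parts therefore combine into an exact state. □

**Corollary 3.5.** *Let $(a_i^*,b_i^*,w^*)$ be a local solution of $MPCC_i$ with $a_i^*\in\operatorname{int}\mathcal A_i$, and let $\gamma$ be an order given for $\Psi_i$ by Theorem 3.1. For large $c$, this point locally minimizes $f_i+c\,r^\gamma$ over admissible bids and states.*

*Proof.* Every nearby point lies within $O(r^\gamma)$ of an exact one with the same $b_i$. The new bid is admissible because $a_i^*$ is interior. The result follows since $f_i$ is locally Lipschitz. □

## 4. Sharpness of the estimates

**Theorem 4.1.** *There are markets satisfying (2.1) and the Slater condition, and variational equilibria of these markets with $b^*>0$, as follows.*

(i) *For every $k\ge1$, there is an example on a path with $k+2$ nodes, with exactly $k$ zero prices and all bids interior to their admissible sets. In it, $\Psi_1$ is not calm of any order greater than $1/(2^{k+1}-2)$, and $\Phi$ is not calm of any order greater than $1/(2^k-1)$.*

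(ii) *There is an example on a triangle, with no flow at a bound and with linearly independent active constraints, in which neither $\Psi_1$ nor $\Phi$ is calm of any order greater than $1/3$.*

Part (ii) shows in particular that the second order condition cannot be omitted from ([2], Prop. 3.3). The two examples below prove the estimates. The costs and admissible bids, which do not affect $\Phi$ or $\Psi_1$, are given in the Appendix.

### 4.1. A path with $k$ zero prices

**Example 4.2.** The nodes are $0,1,\dots,k+1$. Line $0$ runs from node $1$ to node $0$. For $1\le j\le k$, line $j$ runs from node $j$ to node $j+1$. Put $L_j=4^j$, $J_j=[-1/L_j,1/L_j]$ and
$$D_0=\frac12,\qquad D_1=\frac98,\qquad D_j=\frac1{2L_j}\quad(2\le j\le k),\qquad D_{k+1}=\frac1{2L_k}.$$
Producer $1$ has capacity $3$ and bids $(-6,1)$. All other producers have capacity $5$ and bid $(1,1)$. The point $t=0$, $q_j=2$ satisfies the Slater condition.

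Write $t_j=(1-s_j)/L_j$ with $s_j\in[0,2]$. Then
$$\begin{aligned}Z_0&=q_0-\frac{s_0^2}2,& Z_1&=q_1-3+\frac{4s_0-s_0^2}2+\frac{4s_1-s_1^2}8,\\ Z_{k+1}&=q_{k+1}-\frac{s_k^2}{2L_k},& Z_j&=q_j+\frac{4s_j-s_j^2-4s_{j-1}^2}{2L_j}\quad(2\le j\le k).\end{aligned} \tag{4.1}$$
The reference state has all $s_j^*=0$, $q_1^*=3$, all other outputs zero, and
$$\lambda_0^*=\tfrac12,\qquad\lambda_1^*=\dots=\lambda_k^*=0,\qquad\lambda_{k+1}^*=1 .$$
It is exact with $m_1^*=0$, $m_j^*=\lambda_j^*-1$ for $j\ne1$, and $\eta^*=\sigma^*=0$.

*Nearby exact states.* We claim that every exact state near $w^*$ has $s_1=0$, whatever producer $1$ bids. By (2.3), $q_0=0$ and $q_j=0$ for $2\le j\le k$. Thus $Z_0\ge0$ gives $s_0=0$. The equation of line $0$ becomes $2\lambda_1+\eta_0=0$ with $\eta_0\ge0$, so $\lambda_1=0$.

Let $l$ be the largest index in $\{1,\dots,k\}$ with $\lambda_l=0$. Then $\lambda_{l+1}>0$, and the equation of line $l$ reads $\eta_l=\lambda_{l+1}s_l$. Since $\eta_l>0$ is possible only when $s_l=0$, we get $s_l=0$. The inequalities $Z_l,\dots,Z_2\ge0$ now give $s_{l-1}=\dots=s_1=0$.

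*Nearly exact states.* For small $s>0$, define
$$s_1=s,\qquad s_j=2-2\sqrt{1-s_{j-1}^2}\quad(2\le j\le k),$$
$$q_{k+1}=\frac{s_k^2}{2L_k},\qquad\lambda_{k+1}=1+2q_{k+1},\qquad\lambda_j=\frac{s_j}{2-s_j}\,\lambda_{j+1}\quad(1\le j\le k).$$
Put $\lambda_0=1/2$ and $s_0=2\lambda_1/(\lambda_0+\lambda_1)$. For $j=0$ and $2\le j\le k$, put $q_j=0$ and $m_j=\lambda_j-1$. Choose $q_1<3$ so that $Z_1=0$. Set the remaining components of $m,\eta,\sigma$ to zero, and let producer $1$ bid $(\lambda_1-2q_1,1)$.

These states and bids converge to the reference ones as $s\to0$. By (4.1), the only nonzero residual component is $R_0=-s_0^2/2$. Since $s_j\asymp s^{2^{j-1}}$,
$$s_0\asymp\lambda_1\asymp s_1s_2\cdots s_k\asymp s^{2^k-1},\qquad r\asymp s^{2^{k+1}-2}.$$
The distance to $\Psi_1(0)$ is at least $s/4$, by the claim. This proves the assertion about $\Psi_1$.

For $\Phi$, keep the bid $(-6,1)$ and modify the state by putting $\lambda_1=0$, $s_0=0$, $q_1=3$ and $\sigma_1=Z_1>0$. The only nonzero residual component is now that of line $1$, and it equals $-\lambda_2s_1$. So $r\asymp s^{2^k-1}$, while the distance to $\Phi(0)$ is again at least $s/4$. △

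The example explains the two orders. The shortfalls $s_j$ are squared from one line to the next, and the prices multiply them, which produces $2^k-1$. When the bid may vary, the price at node $1$ can become positive. Its conflict with the price at node $0$ is then visible only through the loss term $s_0^2$, which doubles the exponent.

**Remark 4.3.** The order $1/(2^{k+1}-2)$ is also sharp in Corollary 3.5. Give producer $1$ the cost $C_1(q)=q$ and the admissible bids of the Appendix. Nearby exact states have $\lambda_1=0$ and $q_1=3$, so the reference point is a local solution of $MPCC_1$. Along the first curve above, $f_1$ decreases by at least $(4s-s^2)/8$. No penalty $c\,r^\gamma$ with $\gamma>1/(2^{k+1}-2)$ compensates for this.

### 4.2. A triangle without congestion

**Example 4.4.** Take nodes $1,2,3$ and lines $12,23,31$, with $L_e=1$, $J_e=[-1/2,1/2]$, $D_j=1$ and $\overline Q=(1,2,2)$. Every producer bids $(-2,1)$. The point $q=(0.9,1.5,1.5)$, $t=(0,0,1/4)$ satisfies the Slater condition.

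The reference state has $q^*=(1,1,1)$, $t^*=0$ and all multipliers zero. The active constraints are the three demand constraints and $q_1\le1$. Their gradients are linearly independent.

Consider an exact state near $w^*$, with any bid of producer $1$. Since $\eta=0$, the prices are either all positive or all zero. In the first case $t_{uv}$ has the sign of $\lambda_v-\lambda_u$, so some flow is nonpositive. In the second case $q_2=q_3=1$, and
$$0\le Z_1+Z_2+Z_3=q_1-1-\sum_et_e^2$$
forces $t=0$. In either case, some flow is nonpositive.

Now keep all bids fixed and, for small $s>0$, put
$$t=\big(s,\ s+\tfrac12s^2,\ s+s^2\big),\qquad q=\big(1,\ 1+\tfrac32s^2,\ 1+\tfrac32s^2\big),\qquad\lambda_1=\lambda_2=\lambda_3=m_1=3s^2,$$
with all other components zero. Then $P_j=0$, $P_e=6s^2t_e$ and $R_j=O(s^3)$. The residual is $O(s^3)$, whereas all flows are at least $s$. Hence the distances to $\Phi(0)$ and $\Psi_1(0)$ are at least $s$. △

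The worst-case order is thus known exactly for every $k$, and also for $\ell=0$. As a function of $\ell$ alone, Theorem 3.1 guarantees the order $1/(2^{\ell+3}-2)$ for $\Psi_i$, while Example 4.2 attains $1/(2^\ell-2)$ for $\ell\ge2$. We have not determined the exact dependence on $\ell\ge1$.

## Appendix

We complete the proof of Theorem 4.1 by choosing costs and admissible bids for which the reference points are variational equilibria.

**Statement 1:** *the reference point of Example 4.2 is a variational equilibrium.*

For $j\ne1$, take $C_j(q)=2q+4q^2$ and $\mathcal A_j\times\mathcal B_j=[0,2]^2$. Consider any feasible point of $MPCC_j$. If $\lambda_j>0$, then $Z_j=0$, so $q_j\le D_j+3<5$. Hence
$$\lambda_jq_j=(a_j+2b_jq_j)q_j\le C_j(q_j).$$
The profit is therefore nonpositive, as it also is when $\lambda_j=0$. The reference profit $0$ is optimal.

Producer $1$ is subsidized: take $C_1(q)=-27q$ and $\mathcal A_1\times\mathcal B_1=[-7,1]\times[0,2]$. Its reference profit is $81$. Consider any feasible point of $MPCC_1$. If $\lambda_1=0$, the profit is $27q_1\le81$.

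If $\lambda_1>0$, the equation of line $0$ gives $s_0=2\lambda_1/(\lambda_0+\lambda_1)>0$, and $Z_1=0$ gives $3-q_1\ge s_0$. Thus $q_1<3$ and $\lambda_1\le a_1+2b_1q_1\le13$. Also, either $\lambda_0=0$, or $q_0=s_0^2/2\le2$ and $\lambda_0\le1+2q_0\le5$. It follows that $3-q_1\ge\lambda_1/9$, and so
$$\lambda_1q_1+27q_1\le27(3-q_1)+27q_1=81 .$$

**Statement 2:** *the reference point of Example 4.4 is a variational equilibrium.*

For all $j$, take $C_j(q)=q$ and $\mathcal A_j\times\mathcal B_j=[-3,-2]\times[0,1]$. Consider an exact state for any admissible bids. Every marginal bid is at most $2(q_j-1)$. If $q_j<1$, then $m_j\le0$, which would give $\lambda_j<0$. Hence $q_j\ge1$ for all $j$.

By complementarity,
$$0=\sum_j\lambda_jZ_j=\sum_j\lambda_j(q_j-1)+\sum_e\Pi_e(\lambda,t_e).$$
Each $t_e$ maximizes $\Pi_e(\lambda,\cdot)$, which vanishes at $0$. So all terms are nonnegative, and therefore zero.

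For $j=2,3$, a positive price would give $q_j=1$ and $m_j=0$, and hence $\lambda_j\le0$. Thus $\lambda_2=\lambda_3=0$. If $\lambda_1$ were positive, the maximum of $\Pi_{12}(\lambda,\cdot)$ would be positive, so $\lambda_1=0$ as well. Every producer therefore earns $-q_j\le-1$, and the reference point attains this value.
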